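# Long-Memory Perturbed Gradient Ascent for Last-Iterate Convergence in Games with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives last-iterate convergence rates for smooth monotone games without assuming that the gradient noise is conditionally unbiased. Abe et al. (2025) proved an $\tilde{\mathcal O}(T^{-1/7})$ rate for martingale-difference noise, and later work reached $\tilde{\mathcal O}(T^{-1/2})$ in the same model. We pull each player toward a heavy-tailed average of her past strategies and obtain bounds that hold for every noise sequence. If the noise summed over any $m$ consecutive rounds has size $\mathcal O(m^H)$, the final gap is $\tilde{\mathcal O}(T^{-(1-H)})$ for $H\ge 1/2$ and $\tilde{\mathcal O}(T^{-(2-2H)/(3-2H)})$ for $H\le 1/2$. In particular, uncorrelated noise suffices for the rate $\tilde{\mathcal O}(T^{-1/2})$. A second algorithm, which knows nothing about the noise, has gap $\tilde{\mathcal O}(t^{-(1-H)/(2-H)})$ at every round $t$. Lower bounds show that all these exponents are optimal.

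## 1 Introduction

This paper concerns players who repeatedly play a monotone game and learn from inexact gradients of their own payoffs. Examples include concave-convex games and Cournot competition. Classical no-regret guarantees describe the time average of the play. *Last-iterate convergence* asks that the strategy profile in use approach equilibrium itself.

Payoff perturbation achieves this by attracting each player to an anchoring strategy. The GABP algorithm of Abe et al. (2025) has gap $\tilde{\mathcal O}(1/T)$ with exact gradients and expected gap $\tilde{\mathcal O}(T^{-1/7})$ with noisy ones, where $\tilde{\mathcal O}$ hides powers of $\ln T$. The noisy rate has since been improved to $\mathcal O(t^{-1/4})$ at every round (Kim & Alacaoglu, 2026). For the output at a known horizon it is now $\tilde{\mathcal O}(T^{-1/2})$ (Alacaoglu, 2026; Ji et al., 2026; Lee & Kim, 2026).

These theorems assume that the noise has mean zero given the past, which makes it uncorrelated with the current strategy. The assumption excludes serially correlated data, periodic disturbances and deterministic rounding. One could average such noise over batches and treat the remainder as a worst-case error. That discards all cancellation between batches, and for uncorrelated noise it leads only to $T^{-1/3}$.

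We make three contributions, based on a scheme called *Gradient Ascent with Long-memory Perturbation* (GALP). First, we bound the final gap for an arbitrary noise sequence in terms of its sums over dyadic intervals. When sums over $m$ rounds grow like $m^H$, the rate is $\tilde{\mathcal O}(T^{-\alpha(H)})$. Second, we give uncoupled dynamics that compete, at every round and on every noise sequence, with the best averaging window in hindsight. Their rate is $\tilde{\mathcal O}(t^{-\gamma(H)})$. Here

$$\alpha(H):=\min\Big\{1-H,\ \frac{2-2H}{3-2H}\Big\},\qquad \gamma(H):=\frac{1-H}{2-H}.$$

Third, we prove that neither exponent can be improved in a dimension-free bound, for any $H\in[0,1)$.

For martingale noise the exponent $1/2$ was already known, with smaller logarithmic factors than ours. Our improvement is to remove that hypothesis and to determine the optimal exponents without it. The results are theoretical, and the constants are large.

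## 2 Preliminaries

**Monotone games.** Player $i\in[N]$ has a compact convex strategy set $\mathcal X_i\subset\mathbb R^{d_i}$ and a differentiable payoff $v_i$ on $\mathcal X=\prod_i\mathcal X_i$. The operator $V=(V_i)_i=(\nabla_{\pi_i}v_i)_i$ satisfies

$$\langle V(\pi)-V(\pi'),\pi-\pi'\rangle\le0,\qquad \|V(\pi)-V(\pi')\|\le L\|\pi-\pi'\|$$

in the Euclidean norm, with $L>0$. Let $D>0$ bound the diameter of $\mathcal X$, and let $\zeta=\max_{\mathcal X}\|V\|$.

We write $\Pi$ for the projection onto $\mathcal X$ or $\mathcal X_i$, and $N_{\mathcal X}$ for the normal cone. The projection is nonexpansive and acts player by player. Moreover, $x=\Pi(y)$ if and only if $y-x\in N_{\mathcal X}(x)$.

**Nash equilibrium and gap function.** The gap function and the tangent residual are

$$\mathrm{GAP}(\pi)=\max_{x\in\mathcal X}\langle V(\pi),x-\pi\rangle,\qquad r^{\tan}(\pi)=\min_{a\in N_{\mathcal X}(\pi)}\|V(\pi)-a\|.$$

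Both vanish exactly at Nash equilibria. Cauchy–Schwarz gives $\mathrm{GAP}\le D\,r^{\tan}$.

**Problem setting.** In round $t\in[T]$, player $i$ plays $\pi_i^t$ and observes only $V_i(\pi^t)+\xi_i^t$. The noise $\xi^t=(\xi_i^t)_i$ is arbitrary and may depend on the play. For an interval $I$ of rounds, let $\xi(I)=\sum_{t\in I}\xi^t$. An interval is *dyadic* if it equals $\{(a-1)m+1,\dots,am\}$ with $m\in\{1,2,4,\dots\}$.

Put $\Lambda=\lceil\log_2T\rceil+1$ and $\tau_k=\sum_{j=1}^k1/j$, with $\tau_k=0$ for $k\le0$. Then $\tau_T\le\Lambda$.

**Payoff-perturbed learning algorithms.** These methods follow the strongly monotone operator $V(\pi)-\mu(\pi-\sigma)$ and occasionally move the anchor $\sigma$. In its $k$-th stage, GABP uses an anchor with weight $1/(k+1)$ on the initial profile and all remaining weight on the latest stage output.

## 3 Gradient ascent with long-memory perturbation

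GALP keeps a weight of order $1/k$ on the initial point, but spreads the remaining weight over all time scales. Given $x^0,x^1,\dots$, set $x^k=x^0$ for $k<0$ and $p_m=\frac1{m(m+1)}$. For $k\ge1$, define the *memory point* $\hat x^k$ and the difference $\partial x^k$ by

$$\hat x^k=\sum_{m\ge1}p_mx^{k-m}=\frac{x^0}{k}+\sum_{m=1}^{k-1}\frac{x^{k-m}}{m(m+1)},\qquad \partial x^k=x^k-\hat x^k=\sum_{j=1}^k\frac{x^j-x^{j-1}}{k-j+1}.\tag{1}$$

Both identities follow from $\sum_{m\ge j}p_m=1/j$. In particular, $\partial\tau_k=2\tau_k/(k+1)$.

The first algorithm targets the final round. Its outer loop is recursive regularization (Allen-Zhu, 2018; Chen & Luo, 2024; Ji et al., 2026). Its inner loop takes the extrapolated gradient step of Malitsky & Tam (2020), starting from the memory point. Every operation acts player by player.

> **Algorithm 1 (GALP-F).** Input: $T$, $L$, and a batch size $n\in\{1,2,4,\dots\}$ with $512\Lambda^2n\le T$.
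>
> Let $K$ be the largest power of two with $\Lambda Kn\le T$. Let $J$ be the largest integer with $2^{J-1}\le K/(256\Lambda)$. Set $\mu_j=2^{j-J}L$, $\eta_j=16\Lambda/(\mu_jK)$ and $z^0=\sigma^1=\pi^1$.
>
> For each stage $j=1,\dots,J$:
>
> 1. Start a new sequence at $x^0=z^{j-1}$.
> 2. For $k=1,\dots,K$, play $x^{k-1}$ for $n$ rounds. Let $g^k$ be the mean feedback minus $\mu_j(x^{k-1}-\sigma^j)$, with $g^0:=g^1$. Set $x^k=\Pi\big(\hat x^k+\eta_j(2g^k-g^{k-1})\big)$.
> 3. Set $z^j=\frac1K\sum_{k=1}^Kx^k$ and $\sigma^{j+1}=(\sigma^j+z^j)/2$.
>
> Finally, play $z^J$ for $Kn$ rounds, with mean feedback $g$. From then on play $\Pi(z^J+g/L)$. This profile is $\pi^{T+1}$.

The second algorithm controls every round. Each player obeys a speed limit, and lengthens her own averaging window whenever she would break it.

> **Algorithm 2 (GALP-E), player $i$.** Set $R=2^{24}N^3\Lambda^2$, $G=2^{11}N^2\Lambda D$ and $\mu=\sqrt N LR/\Lambda$. Start with window $w_i=1$ and the list $(\pi_i^1)$.
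>
> After observing the feedback of round $t$, repeat the following while $w_i$ divides $t$:
>
> 1. Let $\hat x$ be the memory point (1) for the next entry of the list, and let $g$ be the mean feedback of the last $w_i$ rounds. Set $x=\Pi(\hat x+g/\mu)$.
> 2. If $\|x-\pi_i^t\|\le Gw_i/t$, make a *step*: set $\pi_i^{t+1}=x$, append $x$ to the list, and leave the loop.
> 3. Otherwise, replace $w_i$ by $Rw_i$ and reset the list to $(\pi_i^t)$.
>
> If no step is made, set $\pi_i^{t+1}=\pi_i^t$.

The players do not communicate, and their windows may differ.

## 4 Last-iterate convergence rates

### 4.1 Rate at the final round

Define

$$\|\xi\|_n^2:=\sum_{I\subseteq[T]\text{ dyadic},\ |I|\ge n}\|\xi(I)\|^2.$$

**Theorem 4.1.** *For every noise sequence, GALP-F satisfies*

$$\mathrm{GAP}(\pi^{T+1})\le D\,r^{\tan}(\pi^{T+1})\le\frac{5120\,D\Lambda^2}{T}\big(LDn+\|\xi\|_n\big).$$

To turn this into a rate, second moments of sums are enough.

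**Assumption 4.2.** *For some $C\ge0$ and $H\in[0,1)$, every interval $I\subseteq[T]$ satisfies $\mathbb E\|\xi(I)\|^2\le C^2|I|^{2H}$.*

The assumption covers three kinds of noise.

- **$H=1/2$.** It suffices that second moments are bounded and $\mathbb E\langle\xi^s,\xi^t\rangle=0$ for $s\ne t$. This includes the model of Abe et al. (2025). Summable correlations also suffice.
- **$H>1/2$.** This includes long-range dependence, $|\mathbb E\langle\xi^s,\xi^t\rangle|=\mathcal O((1+|s-t|)^{2H-2})$.
- **$H<1/2$.** Here the noise cancels faster than a random walk. Zero-mean periodic disturbances have $H=0$. So does rounding in which each rounding error is carried over to the next round.

**Corollary 4.3.** *Let Assumption 4.2 hold, and let $T$ exceed an absolute constant. Take $n=1$ if $H\ge1/2$. Otherwise take the least power of two $n\ge T^{1/(3-2H)}$. Then, with an absolute implied constant,*

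$$\mathbb E[\mathrm{GAP}(\pi^{T+1})]\le D\sqrt{\mathbb E[r^{\tan}(\pi^{T+1})^2]}=\mathcal O\Big(\frac{D(LD+C)\Lambda^{5/2}}{T^{\alpha(H)}}\Big).$$

With $n=1$, the algorithm uses only $L$ and $T$. This one tuning covers every $H\ge1/2$ and gives $\tilde{\mathcal O}(1/T)$ under full feedback.

### 4.2 Rate at every round

The noise that survives averaging over $m$ rounds is measured by

$$\Xi_t(m):=\max\Big\{\frac bt\cdot\frac{\|\xi([a,b])\|}{m}\ :\ 1\le a\le b\le t,\ b-a<m\Big\}.$$

**Theorem 4.4.** *There is an absolute constant $c$ such that, for every noise sequence and every $t\in[T]$, GALP-E satisfies*

$$\mathrm{GAP}(\pi^{t+1})\le cN^{12}\Lambda^7\Big(D+\frac\zeta L\Big)\min_{m\in\mathbb N}\Big\{\frac{LDm}{t}+\Xi_t(m)\Big\}.$$

*In particular, if $\|\xi(I)\|\le C|I|^H$ for all intervals $I$, then $\mathrm{GAP}(\pi^{t+1})=\tilde{\mathcal O}(t^{-\gamma(H)})$ for all $t\in[T]$.*

The algorithm knows neither $C$ nor $H$. Under full feedback its rate is $\tilde{\mathcal O}(1/t)$.

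For martingale differences with $\|\xi^t\|\le B$, Pinelis (1994) gives $\mathbb P(\|\xi(I)\|\ge r)\le2e^{-r^2/(2B^2|I|)}$. A union bound over intervals then yields the rate $\tilde{\mathcal O}(t^{-1/3})$ at all rounds simultaneously, with probability at least $1-1/T$.

### 4.3 Lower bounds

A *learning rule* chooses each profile from the past feedback of all players, the horizon and a random seed. It is defined in every dimension.

**Theorem 4.5.** *Fix $H\in[0,1)$, $a\in(\gamma(H),1-H)$, $T\ge1$ and a learning rule. For each statement below, there are a concave-convex game on two Euclidean unit balls, with $L\le8$ and $\zeta\le2$, and a noise process for which the statement holds with probability at least $1/2$. The noise satisfies $\|\xi(I)\|\le5|I|^H$ for all intervals $I\subseteq[T]$, on every sample path.*

*(a) $\mathrm{GAP}(\pi^{T+1})\ge T^{-\alpha(H)}/48$.*

*(b) $\max_{t\le T+1}t^a\,\mathrm{GAP}(\pi^t)\ge c'\,T^{a-\gamma(H)}$, where $c'>0$ depends only on $a$ and $H$.*

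Part (a) shows that Corollary 4.3 is optimal in $T$ up to logarithms, including the change of regime at $H=1/2$. Part (b) excludes any bound $\tilde{\mathcal O}(t^{-a})$ with $a>\gamma(H)$ that holds at all rounds simultaneously. The dimension of the games grows with $T$.

### 4.4 Proof sketch of Theorems 4.1 and 4.4

Full proofs are in Appendices A and B.

**(1) Long memory pays for dependence.** The analysis of a stage contains the term $\sum_k\langle e^k,x^k-q\rangle$, where $e^k$ is the noise and $q$ is the perturbed equilibrium. Its mean need not vanish. Stepping from the memory point supplies a negative term proportional to $\sum_{k,m}p_m\|x^k-x^{k-m}\|^2$, which penalizes oscillation at every scale. A Haar expansion shows that this absorbs the noise term at a cost proportional to $\|\xi\|_n^2$.

**(2) Stage errors add up.** Doubling the perturbation strength converts the distance bounds of the stages into a residual bound. This gives Theorem 4.1.

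**(3) Players with short windows are nearly at equilibrium.** For GALP-E, fix a scale $n$ somewhat above the best window. A player who obeys the speed limit with a shorter window has a small residual. She therefore acts only as a small error on the players whose window is $n$.

**(4) The other players obey the speed limit.** A maximum principle over pairs of times bounds their steps. No window ever exceeds $n$, and Theorem 4.4 follows.

## 5 Individual regret bound

The dynamic regret of player $i$ is

$$\mathrm{DynamicReg}_i(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_i}v_i(x,\pi_{-i}^t)-v_i(\pi^t)\Big).$$

It is at least her external regret.

**Theorem 5.1.** *If all players use GALP-E and $\|\xi(I)\|\le C|I|^H$ for all intervals, then $\mathrm{DynamicReg}_i(T)=\tilde{\mathcal O}(T^{1/(2-H)})$ for every $i$.*

## 6 Related literature

With exact gradients, anchoring in the style of Halpern (1967) gives the rate $\mathcal O(1/T)$ (Yoon & Ryu, 2021; Cai & Zheng, 2023). For constrained problems with martingale noise, Ito et al. (2026) and Zheng et al. (2026) obtained $T^{-1/4}$ at a known horizon and $t^{-1/5}$ at every round. Kim & Alacaoglu (2026) improved the latter to $t^{-1/4}$. Unlike GALP-E, their method needs no horizon. Chen & Luo (2024) reached $\tilde{\mathcal O}(T^{-1/2})$ without constraints. The constrained extensions of Alacaoglu (2026), Ji et al. (2026) and Lee & Kim (2026) are the closest results to Theorem 4.1.

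Conditions on partial sums of the noise go back to the asymptotic theory of Kushner & Clark (1978). Chandak et al. (2026) give finite-time rates under long-range dependence for strongly monotone problems. Nakul et al. (2026) and Kaya et al. (2026) treat Markovian sampling. Lee (2026) bounds the final residual of an inexact fixed-point iteration by $\mathcal O(1/K+\delta\ln K)$ after $K$ steps with errors of norm at most $\delta$. Combining such a bound with batching balances $n/T$ against $n^{H-1}$. This gives the exponent $\gamma(H)$, which is smaller than $\alpha(H)$ for every $H<1$.

Several of our tools come from elsewhere. The average (1) is a Mann average (Mann, 1953). The operator $\partial$ and its energy identity are discrete versions of standard objects for Volterra equations (Gripenberg, 1985; Zacher, 2008). Lemma B.2 adapts the concave-modulus method of Ishii & Lions (1990) and Kiselev et al. (2007), and is related to the two-index estimates of Cominetti et al. (2014). The lower bounds use a bilinear chain in the spirit of Ouyang & Xu (2021). As in Arjevani et al. (2023), the chain is randomly rotated and noise conceals its next link.

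## 7 Conclusion

Last-iterate convergence in monotone games requires only that the noise cancel over time. The speed of cancellation determines the optimal exponents, both at the final round and along the whole trajectory. The sharp logarithmic factors, and the dependence on $N$ in Theorem 4.4, are not settled here.

## A Proofs for Theorem 4.1

### A.1 Proof of Theorem 4.1

The parameter choices give

$$K>\frac{T}{2\Lambda n}\ge256\Lambda,\qquad 1\le J\le\Lambda-1,\qquad \frac{256\Lambda L}{K}\le\mu_1<\frac{512\Lambda L}K.$$

Hence the algorithm fits into $T$ rounds, and $\eta_j\le1/(16L)$.

The operator $W_j(x)=V(x)-\mu_j(x-\sigma^j)$ is $2L$-Lipschitz and $\mu_j$-strongly monotone. Let $q^j$ be its equilibrium, so that $W_j(q^j)\in N_{\mathcal X}(q^j)$. Within stage $j$, let $e^k$ be the mean noise of the $k$-th batch, and put

$$Q_j=\sum_{I\subseteq[K]\text{ dyadic}}\Big\|\sum_{k\in I}e^k\Big\|^2.$$

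The stages occupy disjoint dyadic intervals of rounds, so $\sum_jQ_j\le\|\xi\|_n^2/n^2$.

**Lemma A.1.** *Every stage satisfies $\mu_j\|z^j-q^j\|\le\frac14\mu_j\|z^{j-1}-q^j\|+22\sqrt{\Lambda Q_j}/K$.*

We have $W_{j+1}(x)=W_j(x)-\mu_j(x-z^j)$. Add the equilibrium conditions of $q^j$ and $q^{j+1}$, each tested at the other point. Monotonicity of $W_j$ gives $\langle q^{j+1}-z^j,q^{j+1}-q^j\rangle\le0$, that is,

$$\|q^{j+1}-z^j\|^2+\|q^{j+1}-q^j\|^2\le\|z^j-q^j\|^2.\tag{2}$$

Let $\epsilon_j=\mu_j\|z^j-q^j\|$ and $\epsilon_0=\mu_1D/2$. Lemma A.1 and (2) give $\epsilon_j\le\epsilon_{j-1}/2+22\sqrt{\Lambda Q_j}/K$. Summing over $j$ and applying Cauchy–Schwarz,

$$\sum_{j=1}^J\epsilon_j\le\frac{\mu_1D}2+\frac{44\Lambda\|\xi\|_n}{Kn}.\tag{3}$$

Put $b^j=\mu_j(q^j-\sigma^j)$. Then $b^{j+1}-b^j=\mu_j(q^{j+1}-z^j)+\mu_j(q^{j+1}-q^j)$. By (2), $\|b^J\|\le\mu_1D+2\sum_{j<J}\epsilon_j$.

The mean noise $e$ of the final batch satisfies $\|e\|\le\|\xi\|_n/(Kn)$. Since $\mu_J=L$, comparing

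$$\pi^{T+1}=\Pi\Big(z^J+\frac{V(z^J)+e}L\Big)\quad\text{with}\quad q^J=\Pi\Big(q^J+\frac{V(q^J)-b^J}L\Big)$$

gives $L\|\pi^{T+1}-q^J\|\le2\epsilon_J+\|b^J\|+\|e\|$. Also, $V(z^J)+e-L(\pi^{T+1}-z^J)\in N_{\mathcal X}(\pi^{T+1})$. Together with (3),

$$r^{\tan}(\pi^{T+1})\le2L\|\pi^{T+1}-z^J\|+\|e\|\le6\epsilon_J+2\|b^J\|+3\|e\|\le5\mu_1D+\frac{267\Lambda\|\xi\|_n}{Kn}.$$

The bounds on $\mu_1$ and $K$ finish the proof. ∎

### A.2 Proof of Lemma A.1

Drop the index $j$, so that the stage starts at $x^0$ and outputs $z$. Define

$$f_k=\|x^k-q\|^2,\qquad \mathcal E=\sum_{k=1}^K\sum_{m\ge1}p_m\|x^k-x^{k-m}\|^2.$$

Since $p_1=1/2$, we have $\sum_k\|x^k-x^{k-1}\|^2\le2\mathcal E$. The projection step gives

$$\langle\partial x^k,x^k-q\rangle\le\eta\langle2g^k-g^{k-1},x^k-q\rangle.\tag{4}$$

*The left side.* Use $2\langle x^k-x^{k-m},x^k-q\rangle=f_k-f_{k-m}+\|x^k-x^{k-m}\|^2$. Summing with weights $p_m$ and over $k$,

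$$2\sum_{k=1}^K\langle\partial x^k,x^k-q\rangle=\sum_{k=1}^K\frac{f_k-f_0}{K-k+1}+\mathcal E\ge f_K-\Lambda f_0+\mathcal E.\tag{5}$$

*The right side.* Let $\Delta^k=W(x^k)-W(x^{k-1})$, so that $\Delta^0=0$, and let $e^0=e^1$. Then

$$2g^k-g^{k-1}=W(x^k)+(\Delta^{k-1}-\Delta^k)+e^k+(e^k-e^{k-1}).$$

Strong monotonicity, Jensen's inequality and $\eta\mu K=16\Lambda$ bound the first term:

$$\eta\sum_k\langle W(x^k),x^k-q\rangle\le-\eta\mu\sum_kf_k\le-16\Lambda\|z-q\|^2.\tag{6}$$

For the second term, sum by parts and use $2L\eta\le1/8$:

$$\eta\sum_k\langle\Delta^{k-1}-\Delta^k,x^k-q\rangle=\eta\sum_{k=1}^{K-1}\langle\Delta^k,x^{k+1}-x^k\rangle-\eta\langle\Delta^K,x^K-q\rangle\le\frac{\mathcal E}4+\frac{f_K}{16}.\tag{7}$$

For the third term, let $\bar x_I$ be the mean of $x^k$ over a dyadic interval $I\subseteq[K]$, and let $I^\uparrow$ be the parent of $I$. Telescoping along the dyadic intervals that contain $k$ gives

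$$\sum_k\langle e^k,x^k-q\rangle=\Big\langle\sum_ke^k,z-q\Big\rangle+\sum_{I\ne[K]}\Big\langle\sum_{k\in I}e^k,\ \bar x_I-\bar x_{I^\uparrow}\Big\rangle.$$

If $I$ has left half $I^-$ and right half $I^+$, Jensen's inequality gives

$$\sum_{\pm}\|\bar x_{I^\pm}-\bar x_I\|^2=\tfrac12\|\bar x_{I^+}-\bar x_{I^-}\|^2\le\frac2{|I|^2}\sum_{l\in I^-,\,k\in I^+}\|x^k-x^l\|^2.$$

In this sum $|I|^{-2}\le p_{k-l}$, and each pair $l<k$ occurs for exactly one $I$. Thus $\sum_{I\ne[K]}\|\bar x_I-\bar x_{I^\uparrow}\|^2\le2\mathcal E$. By Cauchy–Schwarz, $\sum_k\langle e^k,x^k-q\rangle\le\sqrt{Q(\|z-q\|^2+2\mathcal E)}$.

For the fourth term, summation by parts gives

$$\sum_k\langle e^k-e^{k-1},x^k-q\rangle=\langle e^K,x^K-q\rangle-\langle e^0,x^0-q\rangle-\sum_{k=0}^{K-1}\langle e^k,x^{k+1}-x^k\rangle.$$

Singletons are dyadic, so this is at most $\sqrt{3Q(f_K+f_0+2\mathcal E)}$.

Let $Y=\|z-q\|^2+f_K+f_0+4\mathcal E$. After multiplication by $\eta$, the two noise terms total at most

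$$2\eta\sqrt{QY}\le16\eta^2Q+Y/16.\tag{8}$$

Sum (4) over $k$ and insert (5)–(8). The terms in $\mathcal E$ cancel, and the remaining multiple of $f_K$ can be dropped. This leaves

$$\big(16\Lambda-\tfrac1{16}\big)\|z-q\|^2\le\big(\tfrac\Lambda2+\tfrac1{16}\big)f_0+16\eta^2Q.$$

The left coefficient is at least $9\Lambda$, and the coefficient of $f_0$ is at most $9\Lambda/16$. Hence $\|z-q\|\le\frac14\sqrt{f_0}+\frac43\eta\sqrt{Q/\Lambda}$. Multiplying by $\mu=16\Lambda/(\eta K)$ proves the lemma. ∎

### A.3 Proof of Corollary 4.3

We have $n\le2\sqrt T$, so $512\Lambda^2n\le T$ for large $T$. There are at most $\Lambda$ dyadic lengths, and at most $T/m$ dyadic intervals of length $m$. Therefore

$$\mathbb E\|\xi\|_n^2\le\Lambda C^2T\max_{n\le m\le T}m^{2H-1}.$$

For $H\ge1/2$, the right side is $\Lambda C^2T^{2H}$. For $H<1/2$, it is at most $\Lambda C^2T^{2/(3-2H)}$, and $n\le2T^{1/(3-2H)}$. Apply Theorem 4.1 and Minkowski's inequality. ∎

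## B Proofs for Theorem 4.4

### B.1 Proof of Theorem 4.4

Fix $t$, $m$ and the realized noise sequence. Write $\Xi=\Xi_t(m)$ and $\theta=\Lambda/R=\sqrt NL/\mu$. Let $n'$ be the least power of $R$ with $n'\ge\max\{m,\ t\Xi/(\mu\Lambda G)\}$, and let $n=Rn'$. Note that $\Lambda n'=\theta n$. We will show that no window exceeds $n$ through round $t$.

Consider the *capped run* of $t$ rounds. It uses the same noise sequence, but always accepts a candidate whose window is $n$. Let $G_*$ be the least number at least $G$ such that every step, made in a round $s$ with window $w$, has length at most $G_*w/s$. It suffices to prove $G_*=G$, because then the capped run is the true run.

The capped run has three elementary properties.

**(P1)** *If a player's steps in rounds $[a,b]$ have windows at most $w$, their total length is at most $G_*(b-a+2w)/a$.* The first steps with each window value have windows summing to at most $2w$. The window of any other step equals the time since her previous step.

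**(P2)** *A step to $x$ in round $s$ with window $w$ has $\|x-\hat x\|\le2\Lambda G_*w/s$.* The increments of the list are steps in rounds $s,s-w,\dots$, and a step in round $jw$ has length at most $G_*/j$. By (1), $\|x-\hat x\|\le G_*\,\partial\tau_{s/w}$.

**(P3)** *If $w\ge n'$ and $[a,b]\subseteq[t]$ has at most $w$ rounds, then $\|\xi([a,b])\|/(\mu w)\le2\Lambda Gn'/a$.* Split the interval into at most $2w/m$ pieces of length at most $m$. The noise sum on each piece has norm at most $tm\Xi/a$.

Define $\rho_i(\pi)=\|\pi_i-\Pi(\pi_i+V_i(\pi)/\mu)\|$. We use two lemmas.

**Lemma B.1.** *Let $w\in\{n',n\}$ and $s\le t+1$. If the window of player $i$ is at most $w$ at the start of round $s$ of the capped run, then $\rho_i(\pi^s)\le40\Lambda G_*w/s$.*

**Lemma B.2.** *Let $y^0,\dots,y^K\in\mathcal X$ with $K\le T$. Let $0=b_0<\dots<b_P=K$ be integers, and let $\beta\ge0$. Suppose that*

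$$\langle\partial y^k-\partial y^l,y^k-y^l\rangle\le\beta(k-l)/k^2$$

*whenever $2\le l<k\le2l$ and $l,k$ lie in a common interval $[b_{r-1},b_r]$. Then, for all $k\in[K]$,*

$$k\|y^k-y^{k-1}\|\le128P^2\Lambda D+10P\sqrt{\Lambda\beta}.$$

Let $K=\lfloor t/n\rfloor$. If $K=0$, no step has window $n$, so $G_*=G$. Assume $K\ge1$.

*Step 1: the sequence at scale $n$.* Let $s_i\le Kn$ be the round in which the window of player $i$ becomes $n$, and let $\kappa_i=\lceil s_i/n\rceil$. Set $y_i^k=\pi_i^{kn+1}$ for $k\ge\kappa_i$, and $y_i^k=\pi_i^{s_i}$ for $k<\kappa_i$. If there is no such round, set $\kappa_i=\infty$ and $y_i^k=\pi_i^1$ for all $k$.

For $k\ge\kappa_i$, her step in round $kn$ goes from $y_i^{k-1}$ to $y_i^k$ and has memory point $\hat y_i^k$. For $k<\kappa_i$, we have $\partial y_i^k=0$.

*Step 2: comparison profiles.* For $2\le k\le K$, define $x^k\in\mathcal X$ as follows. If $k\ge\kappa_i$, let $x_i^k=y_i^k$. Otherwise let

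$$x_i^k=\Pi\big(\pi_i^s+V_i(\pi^s)/\mu\big),\qquad s=\begin{cases}s_i&\text{if }k=\kappa_i-1,\\ kn+1&\text{if }k<\kappa_i-1.\end{cases}$$

In both cases $s>kn$, and Lemma B.1 with $w=n'$ gives

$$\|x_i^k-\pi_i^s\|\le40\theta G_*/k\le G_*/k.\tag{9}$$

Consider the rounds $r$ with $(k-1)n<r\le\min\{(k+1)n,Kn+1\}$. They include $s$ and $kn+1$. By (P1), each player's strategies in these rounds differ by at most $8G_*/k$. So for all such $r$ and all $i$,

$$\|x_i^k-\pi_i^r\|\le9G_*/k,\qquad\|V(x^k)-V(\pi^r)\|/\mu\le9\theta G_*/k.\tag{10}$$

We claim that there is a vector $e^k$ with

$$V(x^k)/\mu+e^k-\partial y^k\in N_{\mathcal X}(x^k),\qquad\|e_i^k\|\le49\theta G_*/k\ \text{ for all }i.\tag{11}$$

For $k\ge\kappa_i$, let $e_i^k$ be the mean of $(V_i(\pi^r)-V_i(x^k)+\xi_i^r)/\mu$ over $(k-1)n<r\le kn$. By (10) and (P3), its norm is at most $13\theta G_*/k$. For $k<\kappa_i$, let $e_i^k=\pi_i^s-x_i^k+(V_i(\pi^s)-V_i(x^k))/\mu$, and use (9) and (10). In both cases the inclusion is the optimality condition of the projection that defines $x_i^k$.

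*Step 3: the hypothesis of Lemma B.2.* Take as breakpoints $0$, $K$ and all finite values $\kappa_i-1$. Then $P\le2N$. Let $l<k$ be as in the lemma, and put $h=k-l$.

By (P1), $\|\pi_i^{kn}-\pi_i^{ln}\|\le6G_*h/k$. Then (10) gives $\|x_i^k-x_i^l\|\le33G_*h/k$. By (11) and the monotonicity of $V$ and of the normal cone,

$$\langle\partial y^k-\partial y^l,x^k-x^l\rangle\le\langle e^k-e^l,x^k-x^l\rangle\le147\cdot33\,N\theta G_*^2h/k^2.$$

We now replace $x$ by $y$ on the left. No breakpoint lies strictly between $l$ and $k$, so each player falls into one of three cases.

- If $\kappa_i>k$, then $\partial y_i^k=\partial y_i^l=0$, and her term does not change.
- If $\kappa_i\le l$, then $x_i=y_i$ at both indices, and her term does not change.
- If $\kappa_i=l+1$, then $x_i^k=y_i^k$ and $\partial y_i^l=0$. By (9), $\|x_i^l-y_i^l\|\le80\theta G_*/k$. By (1), $\|\partial y_i^k\|\le2G_*h/k$. Her term changes by at most $160\theta G_*^2h/k^2$.

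The hypothesis therefore holds with $\beta=80^2N\theta G_*^2$.

*Step 4: conclusion.* Lemma B.2 gives

$$k\|y^k-y^{k-1}\|\le512N^2\Lambda D+1600\sqrt{N^3\Lambda^2/R}\;G_*\le\tfrac14G+\tfrac12G_*\le\tfrac34G_*.$$

This covers all steps with window $n$. All other steps passed the test with constant $G$. By minimality, $G_*\le\max\{G,\frac34G_*\}$, and so $G_*=G$.

For any profile $\pi$, let $\pi^+=\Pi(\pi+V(\pi)/\mu)$. The optimality condition of $\pi^+$ gives $\mathrm{GAP}(\pi)\le(\mu D+\zeta)\|\pi^+-\pi\|$. Apply Lemma B.1 with $w=n$ and $s=t+1$, and use $n\le R^2(m+t\Xi/(\mu\Lambda G))$. This yields

$$\mathrm{GAP}(\pi^{t+1})\le40\sqrt NR^2\Big(D+\frac\zeta\mu\Big)\Big(\frac{\mu\Lambda Gm}t+\Xi\Big).$$

Since $\mu\ge L$ and $\mu\Lambda G=\sqrt NLRG$, the stated bound follows. For the last assertion, use $\Xi_t(m)\le Cm^{H-1}$ with $m=\lceil t^{1/(2-H)}\rceil$. ∎

### B.2 Proof of Lemma B.1

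If $s<4w$, the claim follows from $\rho_i\le D\le G$. Otherwise let $\varepsilon=G_*w/s$. Let $b$ be the largest multiple of $w$ below $s$, and let $B=[b-w+1,b]$. Every round of $B$ exceeds $s-2w\ge s/2$.

If the player's window at the end of a round divides the index of that round, she made a step in it with that window. Her windows are nondecreasing powers of $R$. Working backward from $b$, we can therefore partition $B$ into consecutive intervals $B_1,\dots,B_J$, each of which is the averaging window of one of her steps.

Let $x_j$ be the outputs of these steps. Put $\lambda_j=|B_j|/w$ and $\bar x=\sum_j\lambda_jx_j$. By (P1), the points $x_1,\dots,x_J,\pi_i^s$ lie in this order on a path of length at most $8\varepsilon$. Each is thus within $8\varepsilon$ of $\bar x$.

Put $U=V_i(\pi^s)/\mu$ and $\chi_j=\xi_i(B_j)/(\mu w)$. The optimality condition of step $j$ reads

$$U+g_j+\chi_j/\lambda_j\in N_{\mathcal X_i}(x_j),\qquad g_j:=\hat x_j-x_j+\frac1{\mu|B_j|}\sum_{r\in B_j}\big(V_i(\pi^r)-V_i(\pi^s)\big).$$

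Applying (P1) to all players gives $\|\pi^r-\pi^s\|\le8\sqrt NG_*n/s$ for $r\in B$. With (P2), it follows that $\|g_j\|\le4\Lambda\varepsilon+8\theta G_*n/s\le12\Lambda\varepsilon$. By (P3), every partial sum $\chi_1+\dots+\chi_j$ has norm at most $4\Lambda\varepsilon$.

Let $x^+=\Pi(\bar x+U)$ and $d=\|x^+-\bar x\|$. Then

$$d^2\le\langle U,x^+-\bar x\rangle=\sum_j\lambda_j\langle U,x^+-x_j\rangle\le-\sum_j\lambda_j\langle g_j,x^+-x_j\rangle-\sum_j\langle\chi_j,x^+-x_j\rangle.$$

The first term on the right is at most $12\Lambda\varepsilon(d+8\varepsilon)$. By summation by parts, the second is at most $4\Lambda\varepsilon(d+16\varepsilon)$. So $d^2\le16\Lambda\varepsilon d+160\Lambda\varepsilon^2$, which gives $d\le23\Lambda\varepsilon$. Finally, $\rho_i(\pi^s)\le d+2\|\pi_i^s-\bar x\|\le40\Lambda\varepsilon$. ∎

### B.3 Proof of Lemma B.2

Let $A=64P\Lambda D+5\sqrt{\Lambda\beta}$ and $u_0=1/(64P\Lambda)$. Define a $C^1$ function $\psi$ on $[0,\infty)$ by $\psi(0)=\psi'(0)=0$ and

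$$\psi''(u)=\frac A{2u_0}+\frac A{2\Lambda(u+1/K)}\ \ \text{for }u<u_0,\qquad\psi''(u)=0\ \ \text{for }u>u_0.$$

Since $\ln(1+K)\le\Lambda$, we have $0\le\psi'\le A$. For $0\le r\le P$, the function $\omega_r(u)=(r+1)Au-\psi(u)$ is concave, and $rA\le\omega_r'\le(r+1)A\le2PA$. We prove by induction on $r$ that

$$\|y^k-y^l\|\le\omega_r(\tau_k-\tau_l)\qquad\text{for all integers }l\le k\le b_r.\tag{12}$$

The case $r=0$ is trivial. The case $r=P$ with $l=k-1$ gives the lemma.

Let $r\ge1$ and $\omega=\omega_r$. Suppose the maximal excess $\delta$ of the left side of (12) over the right side is positive. By induction, pairs with $k\le b:=b_{r-1}$ have no positive excess. For $l<b<k$, induction also gives

$$\|y^b-y^l\|\le rA(\tau_b-\tau_l)\le\omega(\tau_k-\tau_l)-\omega(\tau_k-\tau_b).$$

So the pair $(b,k)$ has at least the excess of $(l,k)$. The maximum is therefore attained at some pair with $b_{r-1}\le l<k\le b_r$.

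For this pair, put $h=k-l$ and $u=\tau_k-\tau_l$. From $D\ge\|y^k-y^l\|>Au$ we get $h/k\le u<u_0\le1/64$. Hence $2\le l<k\le2l$ and $u+1/K\le3h/k$.

Let $f_j=\langle y^j,e\rangle$, where $e$ is the unit vector along $y^k-y^l$. Then $f_{k'}-f_{l'}\le\omega(\tau_{k'}-\tau_{l'})+\delta$ for all $l'\le k'\le b_r$, with equality at $(l,k)$. Define

$$F_m=(f_k-f_l)-(f_{k-m}-f_{l-m}),\qquad a_m=\tau_k-\tau_{k-m},\qquad a_m'=\tau_l-\tau_{l-m}.$$

For $m>h$, concavity gives

$$F_m\ge\omega(u)-\omega(u-a_m+a_m')\ge\omega'(u)(a_m-a_m').$$

For $m\le h$, write $F_m=2(f_k-f_l)-(f_{k-m}-f_l)-(f_k-f_{l-m})$. Since $a_m\le u$ and $\psi''$ is decreasing,

$$F_m\ge2\omega(u)-\omega(u-a_m)-\omega(u+a_m')\ge\omega'(u)(a_m-a_m')+\tfrac12\psi''(u)a_m^2.$$

We sum these bounds with weights $p_m$. First,

$$\sum_{m\ge1}p_m(a_m-a_m')=\frac{2\tau_k}{k+1}-\frac{2\tau_l}{l+1}\ge-\frac{4\Lambda h}{k^2}.$$

Second, $a_m\ge m/k$ for $m\le h$, so $\sum_{m\le h}p_ma_m^2\ge h/(2k^2)$. Therefore

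$$\partial f_k-\partial f_l=\sum_{m\ge1}p_mF_m\ge\frac h{k^2}\Big(\frac{\psi''(u)}4-8P\Lambda A\Big)\ge\frac A{24\Lambda k}.$$

Multiplying by $\|y^k-y^l\|>Ah/k$ gives

$$\langle\partial y^k-\partial y^l,y^k-y^l\rangle>\frac{A^2h}{24\Lambda k^2}\ge\frac{\beta h}{k^2}.$$

This contradicts the hypothesis. ∎

## C Proofs for Theorem 4.5

### C.1 Proof of Theorem 4.5

*The game.* Let $M$ be even and $\eta=1/(2\sqrt M)$. Each of two players chooses a point in the unit ball of $\mathbb R^d$. Take orthonormal vectors $u_1,\dots,u_M\in\mathbb R^{2d}$, the odd ones in the first player's space and the even ones in the second's. Write $x_j=\langle\pi,u_j\rangle$.

Define functions $\phi$ and $\psi$ that vanish at $0$ by

$$\phi'(x)=\min\{1,\max\{0,2-|x|/\eta\}\},\qquad\psi'(x)=\operatorname{sign}(x)\,(1-\phi'(x)).$$

Then $|\phi|\le3\eta/2$, and $\psi''=|\phi''|\le1/\eta$ almost everywhere. On $[-\eta,\eta]$ we have $\phi(x)=x$ and $\psi'(x)=0$. Put $\phi_j=\phi(x_j)$ for $j\in[M]$, together with $\phi_0=\eta$ and $\phi_{M+1}=0$. The payoffs are $v$ and $-v$, where

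$$v(\pi)=\sum_{j\text{ odd}}\big(\phi_j(\phi_{j-1}-\phi_{j+1})-3\eta\psi(x_j)\big)+3\eta\sum_{j\text{ even}}\psi(x_j).$$

The gradient operator is

$$V(\pi)=\sum_{j=1}^M\big(\phi'(x_j)(\phi_{j-1}-\phi_{j+1})-3\eta\psi'(x_j)\big)u_j.$$

The $j$-th coefficient is nonincreasing in $x_j$ and does not depend on the same player's other coordinates. So $v$ is concave-convex. The coefficient is $6$-Lipschitz in $x_j$, is $1$-Lipschitz in each of $x_{j\pm1}$, and has absolute value at most $3\eta$. Hence $L\le8$ and $\zeta\le2$.

The operator vanishes at $\pi^*=\eta\sum_{j\text{ even}}u_j$ and equals $\eta u_M$ at $\pi'=\eta\sum_ju_j$. Both points have norm at most $1/2$. Test the gap at $\pi^*+V(\pi)/(2\|V(\pi)\|)$ and at $\pi'$. Monotonicity gives

$$\mathrm{GAP}(\pi)\ge\tfrac12\|V(\pi)\|,\qquad\mathrm{GAP}(\pi)\ge\eta(\eta-x_M).\tag{13}$$

**Lemma C.1.** *Let $n_1\le\dots\le n_{M-1}$ be positive integers with sum at least $T$, and divide the rounds into consecutive phases of these lengths. For every learning rule there are $d$, vectors $(u_j)$, and a noise process that always satisfies $\|\xi(I)\|\le5|I|^H$, such that with probability at least $1/2$ one of the following holds:*

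*(i) $\mathrm{GAP}(\pi^{T+1})\ge1/(8M)$.*

*(ii) Some round $t\le T$, in a phase $j$ with $n_j^{H-1}<3\eta/2$, has $\mathrm{GAP}(\pi^t)\ge n_j^{H-1}/4$.*

*Part (a) for $H\le1/2$.* Let $M$ be the least even integer that is at least $(4T)^{\alpha(H)}$. Then $M\le6T^{\alpha(H)}$. Take every $n_j$ equal to $\lfloor M^{1/(2-2H)}\rfloor$. These lengths sum to at least $\frac14M^{(3-2H)/(2-2H)}\ge T$. Since $n_j^{H-1}\ge M^{-1/2}>3\eta/2$, alternative (ii) is impossible. Alternative (i) gives the claim.

*Part (a) for $H>1/2$.* Use instead the two games $v=\pm T^{H-1}x_1$, with constant noise $\mp T^{H-1}u_1$. This noise satisfies $\|\xi(I)\|\le|I|^H$, and the feedback is zero in both games. The two gaps of the output are $T^{H-1}(1\mp x_1)$. For one of the signs, the gap is at least $T^{H-1}$ with probability at least $1/2$.

*Part (b).* Write $\gamma=\gamma(H)$, $\nu=a/(1-H-a)$ and $\lambda=T^{1-\gamma(\nu+1)}$. Using $(1-H)(1-\gamma)=\gamma<a$, direct calculation gives

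$$\lambda\le1,\qquad a(\nu+1)=\nu(1-H),\qquad\lambda^{a+H-1}=T^{a-\gamma}.$$

Choose an odd integer $M-1$ in $[(\nu+1)T^\gamma,(\nu+3)T^\gamma]$, and let $n_j=\lceil\lambda j^\nu\rceil$. These lengths sum to at least $\lambda(M-1)^{\nu+1}/(\nu+1)\ge T$.

Alternative (i) gives the claim at $t=T+1$. In alternative (ii) we have $n_j\ge2$. It follows that $j\ge2$, $n_j\le2\lambda j^\nu$ and $t\ge\lambda(j/2)^{\nu+1}/(\nu+1)$. The powers of $j$ cancel in the resulting lower bound on $t^an_j^{H-1}$. What remains is a positive constant, depending only on $a$ and $H$, times $\lambda^{a+H-1}=T^{a-\gamma}$. ∎

### C.2 Proof of Lemma C.1

Draw the orthonormal vectors uniformly at random. Let $P_j$ be the orthogonal projection onto the span of $u_1,\dots,u_j$. For $j<M$,

$$V(P_j\pi)=P_jV(P_j\pi)+\phi(x_j)u_{j+1}.\tag{14}$$

*A simulation.* In round $t$ of phase $j$, give the learning rule the feedback

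$$P_jV(P_j\pi^t)+\frac{S_{j-1}}{n_j}u_j,\qquad\text{where }S_j=\sum_{s\in\text{phase }j}\phi(x_j^s)\text{ and }S_0=0.$$

Put $o^t=\|(P_M-P_j)\pi^t\|$ and $o^{T+1}=|x_M^{T+1}|$. Through phase $j$, the simulation depends only on the seed and $u_1,\dots,u_j$. Given these, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. So $\mathbb E[(o^t)^2]\le M/(d-M)$ for all $t\le T+1$.

Let $\delta=\min\{\eta/2,\ 1/(8T),\ 1/(16n_{M-1})\}$. Let $\mathcal G$ be the event that $o^t\le\delta$ for all $t\le T+1$. For large $d$, Markov's inequality gives $\mathbb P(\mathcal G)\ge1/2$. By averaging, we may fix vectors $(u_j)$ for which this holds over the seed alone.

*The noise.* By (14), the simulated feedback equals $V(\pi^t)$ plus

$$-\phi(x_j^t)u_{j+1}+\frac{S_{j-1}}{n_j}u_j+\big(V(P_j\pi^t)-V(\pi^t)\big).\tag{15}$$

Since $V=V\circ P_M$, the last term has norm at most $8o^t$. Call round $t\le T$ of phase $j$ *regular* if $o^t\le\delta$ and $|\phi(x_j^t)|\le n_j^{H-1}$. Define $\xi^t$ by (15) before the first irregular round, and set $\xi^t=0$ from that round on. The true and simulated profiles agree up to and including the first irregular round.

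To bound $\xi(I)$, we may assume that $I$ precedes the first irregular round. The last terms of (15) contribute at most $8T\delta\le1$.

Along $u_{j+1}$, the other terms contribute $-\phi(x_j^t)$ during phase $j$ and $S_j/n_{j+1}$ during phase $j+1$. Each contribution has size at most $n_j^{H-1}$, and their absolute values sum to at most $2n_j^H$. Their sum over $I$ thus has size at most

$$\min\{|I|\,n_j^{H-1},\ 2n_j^H\}\le2|I|^H.$$

The contributions of the two complete phases cancel. So this sum vanishes unless an endpoint of $I$ lies in phase $j$ or $j+1$, which happens for at most four values of $j$. By orthogonality, $\|\xi(I)\|\le4|I|^H+1\le5|I|^H$.

*The alternatives.* Work on $\mathcal G$. If all rounds are regular, then $|x_M^{T+1}|\le\eta/2$ in the true run, and (13) gives (i). Otherwise, the first irregular round $t$ has $n_j^{H-1}<|\phi(x_j^t)|\le3\eta/2$. By (14), $\|V(\pi^t)\|\ge n_j^{H-1}-8\delta\ge n_j^{H-1}/2$. Then (13) gives (ii). ∎

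## D Proof of Theorem 5.1

Monotonicity makes $v_i$ concave in $\pi_i$. Each summand of the dynamic regret is therefore at most $\max_{x\in\mathcal X_i}\langle V_i(\pi^t),x-\pi_i^t\rangle\le\mathrm{GAP}(\pi^t)$. The first round contributes at most $\zeta D$. By Theorem 4.4, the other rounds contribute

$$\tilde{\mathcal O}\Big(\sum_{t<T}t^{-\gamma(H)}\Big)=\tilde{\mathcal O}\big(T^{1/(2-H)}\big).\qquad∎$$

## E Comparison with existing learning algorithms

The table lists gap rates for constrained monotone games, omitting logarithmic factors.

| Result | Noise | Profiles covered | Rate |
|---|---|---|---|
| Abe et al. (2025) | Martingale differences | Final | $T^{-1/7}$ |
| Kim & Alacaoglu (2026) | Martingale differences | Every round | $t^{-1/4}$ |
| Ji et al. (2026); Lee & Kim (2026) | Martingale differences | Final | $T^{-1/2}$ |
| **Corollary 4.3** | Assumption 4.2, $H\ge1/2$ | Final | $T^{-(1-H)}$ |
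| **Corollary 4.3** | Assumption 4.2, $H<1/2$ | Final | $T^{-(2-2H)/(3-2H)}$ |
| **Theorem 4.4** | Pathwise sums $\mathcal O(m^H)$, $H$ unknown | Every round | $t^{-(1-H)/(2-H)}$ |

By Theorem 4.5, the exponents in the last three rows are optimal for their noise classes.
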